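# TOPOLOGICAL DIMENSION OF $K$ DIRECTIONALLY LIPSCHITZIAN SETS: HELLY-TYPE THRESHOLDS FOR TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a compact subset of a Banach space and $K$ its closed convex hull. We ask how small the covering dimension of a nonempty closed set can be when its Bouligand tangent cone contains, at every point, one of the balls $B(v,r)$, $v\in V$. For $r<\operatorname{dist}(0,K)$, apart from countably many critical radii, we give the exact answer. If any $k$ of the cones generated by these balls have a common point but some $k+1$ do not, the least dimension is $k$, whatever the dimension of the space. If there is no such $k$, all the sets are epi-Lipschitzian. The same answer holds for the sets that are $K$ directionally Lipschitzian with uniform constant $r$. For two balls, a single threshold separates the radii that admit one-dimensional sets from those that force pieces of Lipschitz hypersurfaces.

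**Key words.** directionally Lipschitzian set, compactly epi-Lipschitzian set, Bouligand tangent cone, covering dimension, Helly's theorem

**AMS subject classifications.** Primary, 49J52, 54F45; Secondary, 52A35

**1. Introduction.** The epi-Lipschitzian sets of Rockafellar [14] are locally epigraphs of Lipschitzian functions, so they have interior points. The compactly epi-Lipschitzian sets of Borwein and Strójwas [4] need not have any: only their sum with a compact set is required to be large, at all small scales. Correa, Gajardo, and Thibault [6] kept track of that compact set through the notion of a $K$ directionally Lipschitzian set. For $K$ convex and compact, they characterized it by the inclusion $rB_X\subset T_B(S;x)-K$ at neighboring points, where $T_B$ is the Bouligand tangent cone. In particular, a closed set whose tangent cones all contain one fixed ball is epi-Lipschitzian.

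The known structure theorems suggest that such sets have finite codimension. Borwein, Lucet, and Mordukhovich [3] proved this for convex sets. Ioffe [8] described the compactly epi-Lipschitzian property in dual terms, and Jourani and Sène [9] gave tangential conditions for the smoothness of epi-Lipschitzian sets. To our knowledge, the topological dimension of nonconvex compactly epi-Lipschitzian sets has not been determined.

There are also indications in the opposite direction. Open mappings can raise dimension, as Kolmogorov [10] discovered and Wilson [18] and Pasynkov [13] showed in great generality. Berestovskiĭ and Plaut [2] obtained every length space as a metric quotient of an $\mathbb R$-tree. Schioppa [15] constructed $k$-dimensional normal currents in $\mathbb R^{k+2}$ with purely 2-unrectifiable support. None of these constructions prescribes the tangent cones of a closed set.

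The criterion of [6] leads to the following question. *Suppose that the tangent cone contains at each point one of several given balls, the choice depending on the point. How small can the dimension of the set be?*

Let the balls have radius $r$ and centers in a compact set $V$, and let $K=\overline{\operatorname{co}}\,V$. Denote by $r_k$ the radius beyond which any $k$ of the cones generated by the balls have a common point. We prove that, for $r<\operatorname{dist}(0,K)$, the least dimension is exactly $k$ when $r_k<r<r_{k+1}$, and that all the sets are epi-Lipschitzian when $r>\sup_k r_k$. The lower bound holds for every set that is $K$ directionally Lipschitzian with uniform constant $r$. Thus the least dimension is a Helly number, and in an infinite dimensional Hilbert space it takes every positive integer value. The restriction $r<\operatorname{dist}(0,K)$ cannot be dropped. It does, however, allow every compactly epi-Lipschitzian set of an infinite dimensional space, locally and after a change of $K$ and $r$.

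Several classical ideas enter the proofs. The lower bound combines Sperner's lemma, the minimization proof of Helly's theorem, and selection over a triangulation in the manner of Michael [12]. The upper bound uses the extremal aiming of Krasovskii and Subbotin [11] and a sawtooth perturbation of the kind familiar from convex integration. The role of the intersection condition has a discrete analogue in Toom's erosion criterion for monotone cellular automata [16]. As in Treiman [17] and in [6], a variational principle converts tangential information into information at finite scales.

Section 2 gathers the definitions and three lemmas. The lower and upper estimates occupy sections 3 and 4, and they are combined in section 5. Section 6 treats two balls for all radii but one, and shows that the convex hull in [6, Proposition 4.4] is necessary.

**2. Preliminaries.** In what follows $X$ is a real Banach space of dimension at least two. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$, and the unit balls are $B_X$ and $\overline B_X$. We write $d_S$ for the distance function to $S$ and $\operatorname{haus}$ for the Hausdorff distance. The nonempty closed sets at finite Hausdorff distance from a given one form a complete metric space. For $x\in S$,
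$$T_B(S;x)=\{w\in X:\ \liminf_{t\to0^+}t^{-1}d_S(x+tw)=0\}.$$

The symbol $\dim$ denotes covering dimension, with $\dim\emptyset=-1$. We use two facts about metrizable spaces [7, Chapter 4]. Dimension does not increase on passing to a subspace. Further, $\dim Z\le k$ whenever $Z$ has a $\sigma$-discrete base whose members have boundaries of dimension at most $k-1$.

For $K$ compact, a closed set $S$ is *$K$ directionally Lipschitzian* at $\bar x\in S$ [6, Definition 4.1] if, for some $r>0$,
$$(2.1)\qquad S\cap B(\bar x,r)+trB_X\subset S-tK\qquad\forall t\in\,]0,r[.$$
It is epi-Lipschitzian (resp., compactly epi-Lipschitzian) at $\bar x$ if this holds for some singleton (resp., some compact set) $K$. We need a version in which the constant is recorded.

DEFINITION 2.1. *Let $r>0$, let $K$ be a nonempty convex compact set, and let $V$ be a nonempty compact set.*

- *$\mathcal L(K,r)$ is the class of nonempty closed sets $S$ such that, for all $x\in S$, $b\in r\overline B_X$, and $t>0$, there is $v\in K$ with $x+t(b+v)\in S$.*
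- *$\mathcal T(V,r)$ is the class of nonempty closed sets $S$ such that, for every $x\in S$, there is $v\in V$ with $\overline B(v,r)\subset T_B(S;x)$.*

The class $\mathcal L(K,r)$ contains $X$ and is invariant under translations and positive dilations. It grows when $K$ grows or $r$ decreases.

DEFINITION 2.2. *Put $C(v,r)=\,]0,+\infty[\,B(v,r)$. For $k\ge1$, the $k$th critical radius of $V$ is*
$$r_k(V)=\inf\{r>0:\ C(v_1,r)\cap\dots\cap C(v_k,r)\ne\emptyset\quad\forall v_1,\dots,v_k\in V\}.$$

The cones $C(v,r)$ are open and convex, and $0=r_1(V)\le r_2(V)\le\cdots$.

We shall use the multidirectional mean value inequality of [5, 1] in the form of [6, Theorem 2.2(a)]. For the indicator function of a closed set $S$ it gives the following statement: *if $a\in S$ and a nonempty convex compact set $C$ misses $S$, then $T_B(S;x)\cap(C-a)=\emptyset$ for some $x\in S$.*

LEMMA 2.3. *Let $K$ be a nonempty convex compact set and $r>0$.*

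(a) *A nonempty closed set $S$ belongs to $\mathcal L(K,r)$ if and only if $r\overline B_X\subset T_B(S;x)-K$ for all $x\in S$. In particular, $\mathcal T(V,r)\subset\mathcal L(K,r)$ when $V\subset K$.*

(b) *A closed Hausdorff limit of members of $\mathcal L(K,r)$ belongs to $\mathcal L(K,r)$.*

(c) *If $K=\overline{\operatorname{co}}\,V$ with $V$ compact and $0<r'<r$, then $\mathcal L(K,r)\subset\mathcal L(\operatorname{co}V',r')$ for some finite $V'\subset V$.*

*Proof.* The necessity in (a), and assertion (b), follow by extracting convergent subsequences in $K$. For the sufficiency in (a), apply the statement above to $C=a+t(b+K)$.

For (c), put $\theta=1-r'/r$ and take a finite $V'\subset V$ with $K\subset\operatorname{co}V'+\theta r\overline B_X$. Fix $S\in\mathcal L(K,r)$, $x_0\in S$, $b_0\in r\overline B_X$, and $t>0$. Choose inductively $u_j\in K$ with
$$x_{j+1}=x_j+t\theta^j(b_j+u_j)\in S,$$
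and write $u_j=u_j'-\theta b_{j+1}$ with $u_j'\in\operatorname{co}V'$ and $b_{j+1}\in r\overline B_X$. The terms in $b_j$ telescope. Hence $(x_j)$ converges to a point of $S$ of the form $x_0+tb_0+t(1-\theta)^{-1}u'$ with $u'\in\operatorname{co}V'$. This says that $S\in\mathcal L(\operatorname{co}V',(1-\theta)r)$. $\square$

Part (c) is a quantitative form of a known reduction to finite sets; compare [3, 8] and [6, Corollary 5.6]. The next lemma shows that, after a slight thickening, the vector $v$ can be chosen before $b$.

LEMMA 2.4. *Let $V$ have $n$ points, $K=\operatorname{co}V$, $S\in\mathcal L(K,r)$, and $\rho>0$. There is $S^\rho\in\mathcal L(K,r)$ with $S\subset S^\rho\subset S+\rho(\operatorname{diam}K)\overline B_X$ such that each $y\in S^\rho$ has a label $v(y)\in V$ satisfying*
$$y+t\overline B(v(y),r)\subset S^\rho\qquad\forall t\in[0,\rho/n].$$

*Proof.* Fix $v_*\in V$ and put $S^\rho=S+\rho(v_*-K)$. This is a closed union of translates of $S$, so it belongs to $\mathcal L(K,r)$. Write $y=x+\rho(v_*-u)$ with $x\in S$ and $u\in K$. Let $v=v(y)$ have weight at least $1/n$ in a convex combination representing $u$.

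Given $b\in r\overline B_X$ and $t\le\rho/n$, choose $u'\in K$ with $x'=x+t(b+u')\in S$. Then
$$y+t(v+b)=x'+\rho v_*-(\rho u-tv+tu'),$$
and $\rho u-tv+tu'\in\rho K$. $\square$

The last lemma reduces upper bounds on dimension to countably many conditions, even when $X$ is not separable. Its proof rests on Stone's construction of a $\sigma$-discrete base.

LEMMA 2.5. *There are Lipschitzian functions $f_i:X\to\mathbb R$, $i\in\mathbb N$, with the following property. If the functions $g_i$ are continuous, $|g_i-f_i|<1$, and at most $k$ of them vanish at any given point of a set $S$, then $\dim S\le k$.*

*Proof.* Well-order $X$ by $\prec$, and use as indices the pairs $i=(j,n)$ of integers $n\ge j\ge1$. For $a\in X$ put
$$A_{i,a}=\{x:\ \|x-a\|\le 1/j-1/n,\quad \|x-a'\|\ge1/j\ \ \forall a'\prec a\}.$$
For fixed $i$, these sets have diameter at most $2/j$ and mutual distances at least $1/n$. Given $x$ and $j$, take the first $a$ with $\|x-a\|<1/j$; then $x\in A_{(j,n),a}$ for all large $n$. Put $A_i=\bigcup_aA_{i,a}$ and $f_i=\min\{8n\,d_{A_i},2\}-1$.

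Now $g_i<0$ on $A_i$, and $g_i>0$ where $d_{A_i}\ge1/(4n)$. Consider the open sets
$$U_{i,a}=\{x:\ g_i(x)<0,\ d_{A_{i,a}}(x)<1/(4n)\}.$$
For fixed $i$ they form a discrete family. Each contains $A_{i,a}$, has diameter at most $3/j$, and has its boundary in $g_i^{-1}(0)$. For any finite set $I$ of indices, the sets $U_{i,a}$ with $i\notin I$ therefore form a $\sigma$-discrete base of $X$.

We show by induction on $k$ that $\dim S\le k$ whenever $I$ is finite and at most $k$ of the $g_i$, $i\notin I$, vanish at any point of $S$. For $i\notin I$, the boundary of $U_{i,a}\cap S$ in $S$ lies in $S\cap g_i^{-1}(0)$. It is empty if $k=0$. Otherwise it has dimension at most $k-1$, by the induction hypothesis applied with $I\cup\{i\}$. $\square$

**3. The lower estimate.** We shall spread a $(k-1)$-simplex out from one point of $S$ while keeping it close to $S$. The following lemma supplies velocities that keep its facets from coming together.

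LEMMA 3.1. *Let $(D_v)_{v\in V}$ be a finite family of relatively open convex subsets of a closed affine hyperplane $A$. Suppose that any $k$ of them have a common point, but the whole family does not. Then there are convex compact sets $G_1,\dots,G_k\subset A$, possibly empty, such that $\bigcap_jG_j=\emptyset$ and*
$$(3.1)\qquad\bigcap_{j\in F}G_j\cap\bigcap_{v\in J}D_v\neq\emptyset$$
*whenever $F\subset\{1,\dots,k\}$, $\emptyset\ne J\subset V$, and $|F|+|J|\le k$.*

*Proof.* For each $J\subset V$ with $1\le|J|\le k$, pick $w_J\in\bigcap_{v\in J}D_v$. Let $E$ be the convex hull of these points, and put $E_v=\operatorname{co}\{w_J:v\in J\}\subset D_v$. Fix a continuous strictly convex function $u$ on the polytope $E$. For $|J|\le k$, including $J=\emptyset$, let $z_J$ be the unique minimizer of $u$ on $E\cap\bigcap_{v\in J}E_v$. Let $\mu$ be the largest of the values $u(z_J)$, and let $J_0$ attain it with least cardinality.

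If $|J_0|<k$, then $u(z_{J_0\cup\{v\}})=\mu$ for each $v$. By uniqueness $z_{J_0}=z_{J_0\cup\{v\}}\in D_v$ for each $v$, which is excluded. So $J_0=\{v_1,\dots,v_k\}$, and we identify $F$ with a subset of $J_0$.

For $F,J$ as in the statement, $F$ is a proper subset of $J_0$, so $u(z_F)<\mu$. For small $\theta>0$, the point $(1-\theta)z_{F\cup J}+\theta z_F$ lies in $E_{v_j}$ for $j\in F$ and in $D_v$ for $v\in J$, and $u$ is less than $\mu$ there. Fix one such point for each pair $(F,J)$, and let $\mu'<\mu$ be the largest value of $u$ at these points. The sets $G_j=E_{v_j}\cap\{u\le\mu'\}$ have the required properties. $\square$

PROPOSITION 3.2. *Let $V$ be finite, $K=\operatorname{co}V$, and $0<r'<r<d_K(0)$. Suppose that any $k$ of the cones $C(v,r')$, $v\in V$, have a common point, but not all of them do. Then $\dim(S\cap B(x,\delta))\ge k$ for all $S\in\mathcal L(K,r)$, $x\in S$, and $\delta>0$.*

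*Proof.* Choose $\ell\in X^*$ with $\ell\ge1$ on $K+r\overline B_X$, and put
$$A_0=\ell^{-1}(1),\qquad D_v=C(v,r')\cap A_0.$$
Each point of $D_v$ has the form $\beta(v+b)$ with $\|b\|<r'$ and $\beta_0\le\beta\le1$, where $1/\beta_0$ is the supremum of $\ell$ on $K+r\overline B_X$.

Apply Lemma 3.1, choose a point $z(F,J)$ in each set (3.1), and let $W$ be the convex hull of these points. Put
$$Q=\operatorname{co}(\{0\}\cup W),\qquad A_j=\operatorname{co}(\{0\}\cup G_j)\quad(1\le j\le k).$$
Then $A_1\cap\dots\cap A_k=\{0\}$, so the closed sets $A_0,\dots,A_k$ have no common point. None of these objects depends on $S$. After translating and dilating $S$, it is thus enough to prove that $\dim(S\cap Q)\ge k$ when $0\in S$.

(1) *For each $\varepsilon>0$ there is a continuous mapping $H$ from a $k$-simplex into $Q\cap\{d_S\le\varepsilon\}$ which sends the $j$th facet into $A_j$ for $0\le j\le k$.*

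Let $M$ be a large integer, $\tau=1/M$, and $\rho=|V|\tau$. Take $S^\rho$ and its labels from Lemma 2.4. For $y\in S^\rho$ we have
$$(3.2)\qquad y'+\tau w\in S^\rho\quad\text{whenever } w\in D_{v(y)}\text{ and }\|y'-y\|\le\tau\beta_0(r-r').$$
Indeed, if $w=\beta(v(y)+b)$ as above, then $y'+\tau w\in y+\tau\beta\,\overline B(v(y),r)$.

Let $P$ be a $(k-1)$-simplex with facets $P_1,\dots,P_k$, where $P_1=\emptyset$ if $k=1$. Starting from $h_0=0$, we construct continuous mappings $h_i:P\to S^\rho$ and $w_i:P\to W$ with
$$h_{i+1}=h_i+\tau w_i,\qquad w_i(P_j)\subset G_j.$$

Given $h_i$, triangulate $P$ so finely that $h_i$ oscillates by at most $\tau\beta_0(r-r')$ on each simplex. For a simplex $\sigma$ of the triangulation, let $J(\sigma)$ be the set of labels $v(h_i(a))$ of its vertices $a$, and let $F(\sigma)=\{j:\sigma\subset P_j\}$. Since $\sigma$ lies in a face of $P$ of dimension $k-1-|F(\sigma)|$, we have $|F(\sigma)|+|J(\sigma)|\le k$. Give $w_i$ the value $z(F(\sigma),J(\sigma))$ at the barycenter of $\sigma$, and extend it affinely over the barycentric subdivision.

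Each $p\in P$ is a convex combination, with positive weights, of the barycenters of a chain $\sigma_0\subset\dots\subset\sigma_m$. If $a$ is a vertex of $\sigma_0$, convexity gives $w_i(p)\in D_{v(h_i(a))}$. As $p,a\in\sigma_m$, (3.2) yields $h_{i+1}(p)\in S^\rho$. If $p\in P_j$, the whole chain lies in $P_j$, so $w_i(p)\in G_j$. This completes the induction.

For $0\le i<M$ and $t\in[i\tau,(i+1)\tau]$, put
$$H(p,t)=h_i(p)+(t-i\tau)w_i(p).$$
Then $H(p,t)\in tW$, and $H(p,t)\in tG_j$ for $p\in P_j$. Moreover,
$$d_S(H(p,t))\le\rho\operatorname{diam}K+\tau\max_{w\in W}\|w\|,$$
which is at most $\varepsilon$ for large $M$. Since $H(\cdot,0)=0$, the mapping $H$ is defined on the cone over $P$, which is a $k$-simplex. It sends the base $t=1$ into $A_0$ and the cone over $P_j$ into $A_j$.

(2) Suppose that $\dim(S\cap Q)<k$. The cover of the compact set $S\cap Q$ by the $k+1$ open sets $X\setminus A_j$ then has a closed shrinking with empty intersection. Enlarging its members slightly, we obtain open sets $O_j\subset X\setminus A_j$ that cover $S\cap Q$ and have no common point. By compactness, they cover $Q\cap\{d_S\le\varepsilon\}$ for some $\varepsilon>0$.

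With $H$ from (1), the open sets $H^{-1}(O_j)$ cover the $k$-simplex and have no common point, and the $j$th one misses the $j$th facet. This contradicts Sperner's lemma. $\square$

**4. The upper estimate.** In this section $V$ is finite, $K=\operatorname{co}V$, and
$$0<r<\min\{d_K(0),\,r_{k+1}(V)\}.$$
Put $R=\sup\{\|w\|:w\in K+r\overline B_X\}$.

There are $r''>r$ and $v_0,\dots,v_k\in V$ such that the cones $C(v_i,r'')$ have no common point. Separating their product from the diagonal of $X^{k+1}$, we get $m_0,\dots,m_k\in X^*$, not all zero, with sum zero and with $m_i\ge0$ on $C(v_i,r'')$. At least two are nonzero. We discard those that vanish; this can only lower $k$, and so only strengthens Proposition 4.3 below. After scaling, and with one further separation, we have $\ell,m_0,\dots,m_k\in X^*$ such that
$$(4.1)\qquad \ell\ge1\ \text{ on }K+r\overline B_X,\qquad m_i\ge1\ \text{ on }\overline B(v_i,r),\qquad m_0+\dots+m_k=0.$$

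One may think of $\ell$ as time. The next lemma removes a lattice of small obstacles from a set. A point dodges them during short time windows, and in the remaining time it recovers the distance it has lost.

LEMMA 4.1. *Let $p,q_0,\dots,q_k$ be Lipschitzian functions on $X$ with $q_0+\dots+q_k=0$. Suppose that, for all $x\in X$ and $t>0$,*
$$(4.2)\qquad\begin{aligned}p(x+tw)&\ge p(x)+t&&\forall w\in K+r\overline B_X,\\ q_i(x+tw)&\ge q_i(x)+t&&\forall w\in\overline B(v_i,r).\end{aligned}$$
*Let $0<s'<s\le r$, $S\in\mathcal L(K,s)$, and $\varepsilon>0$. Then there is $S'\in\mathcal L(K,s')$ with $\operatorname{haus}(S,S')\le\varepsilon$ on which $d_{\mathbb Z}(p)+\sum_{i=1}^kd_{\mathbb Z}(q_i)$ has a positive infimum.*

*Proof.* For $z\in\mathbb Z^{k+1}$ with zero sum, put $\psi_z=\max_i(q_i-z_i)$, and let $\psi=\min_z\psi_z$. A vector $\xi$ with zero sum satisfies $\max_i|\xi_i|\le k\max_i\xi_i$. It follows that the minimum is attained, that $\psi$ is Lipschitzian and nonnegative, and that
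$$(4.3)\qquad\psi_z(x)<1/(2k)\ \Longrightarrow\ \psi(x)=\psi_z(x).$$
Rounding $q_1,\dots,q_k$ to the nearest integers shows that $\psi\le\sum_{i=1}^kd_{\mathbb Z}(q_i)$.

Let $L$ be a Lipschitz constant of $p$. Put $\eta=s-s'$ and $a=1/(LR)$; by (4.2), $a\le1$. Choose $\sigma\in\,]0,1/(4k)[$ so small that
$$2\sigma R\le\varepsilon/2,\qquad \kappa LR<\eta,\qquad\text{where }\kappa=2\sigma R/(1-2\sigma).$$
Let $\omega$ be the continuous 1-periodic function with $\omega(-\sigma)=\varepsilon/2$, slope $R$ on $[-\sigma,\sigma]$, and slope $-\kappa$ on $[\sigma,1-\sigma]$. Thus $\varepsilon/2\le\omega\le\varepsilon$. With $\rho=a\sigma/2$ and $\varphi=a\,d_{\mathbb Z}(p)+\psi$, define the closed set
$$S'=\{x:\ \varphi(x)\ge\rho,\quad d_S(x)\le\omega(p(x))\}.$$
The infimum in the statement is at least $\rho$, and $d_S\le\varepsilon$ on $S'$.

Conversely, let $y\in S$. If $\psi(y)\ge\rho$, then $y\in S'$. Otherwise, write $\psi(y)=\psi_z(y)=q_i(y)-z_i$. By (4.2) and continuity, $\psi_z(y+tv_i)=\rho$ for some $t\in[0,\rho]$. By (4.3) and the inequality $\rho R\le\varepsilon/2$, this point belongs to $S'$. Hence $\operatorname{haus}(S,S')\le\varepsilon$.

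Fix $x\in S'$ and $b\in s'\overline B_X$. By Lemma 2.3(a) and the compactness of $K$, it remains to find, for each small $t>0$, some $v\in K$ with $x_t:=x+t(b+v)\in S'$. For any $v\in K$,
$$\|x_t-x\|\le Rt,\qquad t\le p(x_t)-p(x)\le LRt.$$

(1) Suppose that $d_{\mathbb Z}(p(x))<\sigma$. For small $t$ and any $v$,
$$\omega(p(x_t))\ge\omega(p(x))+Rt\ge d_S(x)+Rt\ge d_S(x_t).$$
If $\psi(x)\ge1/(2k)$, then $\varphi(x)>\rho$ and any $v$ will do. Otherwise, write $\psi(x)=\psi_z(x)=q_i(x)-z_i$ and take $v=v_i$. For small $t$, (4.2) and (4.3) give $\psi(x_t)\ge\psi(x)+t$, while $a\,d_{\mathbb Z}(p)$ decreases by at most $t$. So $\varphi(x_t)\ge\rho$.

(2) Suppose that $d_{\mathbb Z}(p(x))\ge\sigma$. Then $\varphi(x)>\rho$, so $\varphi(x_t)\ge\rho$ for small $t$ and any $v$. If $d_S(x)<\omega(p(x))$, any $v$ will do.

Otherwise $d_S(x)\ge\varepsilon/2$. Choose $y\in S$ with $\|x-y\|\le d_S(x)+t(\eta-\kappa LR)$, and put $e=(x-y)/\|x-y\|$. Since $\|b+\eta e\|\le s$, there is $v\in K$ with $y+t(b+\eta e+v)\in S$. For this $v$ and $t\eta\le\varepsilon/2$,
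$$d_S(x_t)\le\|x-y\|-t\eta\le\omega(p(x))-\kappa LRt\le\omega(p(x_t)).\qquad\square$$

A sawtooth perturbation places the common zeros of any $k+1$ Lipschitzian functions inside finitely many such lattices.

PROPOSITION 4.2. *Let $0<s'<s\le r$, $S\in\mathcal L(K,s)$, and $\varepsilon>0$, and let $f_0,\dots,f_k$ be Lipschitzian functions on $X$. There exist $S'\in\mathcal L(K,s')$ and Lipschitzian functions $g_0,\dots,g_k$ such that*
$$\operatorname{haus}(S,S')\le\varepsilon,\qquad|g_i-f_i|\le\varepsilon,\qquad\inf_{S'}\sum_{i=0}^k|g_i|>0.$$

*Proof.* For a large number $N$, put
$$g_0=f_0-\varepsilon\,d_{\mathbb Z}(N\ell),\qquad g_i=f_i-\varepsilon\,d_{\mathbb Z}(Nm_i)\quad(1\le i\le k).$$
For each $\alpha\in\{-1,1\}^{k+1}$, put
$$p^\alpha=N\ell+\alpha_0f_0/\varepsilon,\qquad q_i^\alpha=Nm_i+\alpha_if_i/\varepsilon\quad(1\le i\le k),\qquad q_0^\alpha=-\sum_{i=1}^kq_i^\alpha.$$
Each of these functions differs from the corresponding $N\ell$ or $Nm_i$ by a Lipschitzian function that does not depend on $N$. By (4.1), they satisfy (4.2) once $N$ is large enough.

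Let $\Theta^\alpha=d_{\mathbb Z}(p^\alpha)+\sum_{i=1}^kd_{\mathbb Z}(q_i^\alpha)$. For real $\xi$ and $c$ one has $\min_\pm d_{\mathbb Z}(\xi\pm c)\le|c-d_{\mathbb Z}(\xi)|$, and therefore
$$\sum_{i=0}^k|g_i|\ge\varepsilon\min_\alpha\Theta^\alpha.$$

Apply Lemma 4.1 successively for the $2^{k+1}$ values of $\alpha$, with radii decreasing from $s$ to $s'$ and tolerances of sum at most $\varepsilon$. Each $\Theta^\alpha$ is Lipschitzian. So, once it has a positive infimum on the current set, the later tolerances can be taken small enough to preserve this. The last set obtained is $S'$. $\square$

PROPOSITION 4.3. *Let $0<r'<r$, $S_0\in\mathcal L(K,r)$, and $\varepsilon>0$. There is $S\in\mathcal T(V,r')$ with $\operatorname{haus}(S,S_0)\le\varepsilon$ and $\dim S\le k$.*

*Proof.* Let $I_1,I_2,\dots$ enumerate the subsets of $\mathbb N$ with $k+1$ elements, and fix $r=s_0>s_1>\dots>r'$. Start with $\varepsilon_0=\min\{\varepsilon,1/2\}$ and $g_{i,0}=f_i$, the functions of Lemma 2.5.

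At step $j\ge1$ we are given $S_{j-1}\in\mathcal L(K,s_{j-1})$, Lipschitzian functions $g_{i,j-1}$, and $\varepsilon_{j-1}>0$. Choose $\rho_j\in\,]0,1/j]$ with $\rho_j\operatorname{diam}K\le\varepsilon_{j-1}/4$, and let $Q_j=(S_{j-1})^{\rho_j}$ be given by Lemma 2.4. Apply Proposition 4.2 to $Q_j$ and the functions $g_{i,j-1}$, $i\in I_j$, with tolerance
$$\eta_j=\min\{\varepsilon_{j-1}/4,\ \rho_j^2/2\}.$$
This gives $S_j\in\mathcal L(K,s_j)$ and functions $g_{i,j}$ for $i\in I_j$. The other functions are left unchanged. The function $\Theta_j=\sum_{i\in I_j}|g_{i,j}|$ has a Lipschitz constant $L_j$ and is at least some $c_j>0$ on $S_j$. Choose $\varepsilon_j\in\,]0,\eta_j]$ with $(L_j+k+1)\varepsilon_j<c_j$.

Step $j$ moves the set and each function by at most $\varepsilon_{j-1}/2$, and $\varepsilon_j\le\varepsilon_{j-1}/4$. Hence the sets converge to a closed set $S$ and the functions to continuous functions $g_i$, with
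$$\operatorname{haus}(S,S_j)\le\varepsilon_j,\qquad|g_i-g_{i,j}|\le\varepsilon_j\qquad(j\ge0).$$
On $S$ we get $\sum_{i\in I_j}|g_i|\ge c_j-(L_j+k+1)\varepsilon_j>0$ for every $j\ge1$. Lemma 2.5 gives $\dim S\le k$.

Finally, $\operatorname{haus}(S,Q_j)\le\rho_j^2$. Given $x\in S$, choose $y_j\in Q_j$ with $\|x-y_j\|\le2\rho_j^2$. Some $v\in V$ is the label of $y_j$ for infinitely many $j$. For these $j$, with $t_j=\rho_j/|V|$, every $w\in\overline B(v,r')$ satisfies $y_j+t_jw\in Q_j$. Thus $d_S(x+t_jw)\le3\rho_j^2=o(t_j)$, and $\overline B(v,r')\subset T_B(S;x)$. $\square$

**5. The least dimension.** The two estimates match, and together they give our main result.

THEOREM 5.1. *Let $V\subset X$ be nonempty and compact, $K=\overline{\operatorname{co}}\,V$, and $0<r<d_K(0)$.*

(a) *Suppose that $r_k(V)<r<r_{k+1}(V)$. Then every member of $\mathcal L(K,r)$ has dimension at least $k$ in every neighborhood of each of its points, and the subclass $\mathcal T(V,r)$ contains sets of dimension $k$. Moreover, for $s>r$, every member of $\mathcal L(K,s)$ is a Hausdorff limit of $k$-dimensional members of $\mathcal T(V,r)$.*

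(b) *Suppose that $r>\sup_kr_k(V)$. Then every member of $\mathcal L(K,r)$ is epi-Lipschitzian at each of its points.*

*Proof.* (a) Take $r_k(V)<r'<r''<r$. By Lemma 2.3(c), $\mathcal L(K,r)\subset\mathcal L(\operatorname{co}V',r'')$ for some finite $V'\subset V$. Add to $V'$ at most $k+1$ points of $V$ whose cones of radius $r$ have no common point. Proposition 3.2, applied to $V'$, $r'$, and $r''$, gives the lower bound.

For the approximation, we may decrease $s$ so that $s<\min\{d_K(0),r_{k+1}(V)\}$. Take $s'\in\,]r,s[$. As before, choose a finite $V'\subset V$ with
$$\mathcal L(K,s)\subset\mathcal L(\operatorname{co}V',s')\qquad\text{and}\qquad r_{k+1}(V')\ge s.$$
Proposition 4.3 approximates each member of $\mathcal L(K,s)$ by members of $\mathcal T(V',r)\subset\mathcal T(V,r)$ of dimension at most $k$. By the lower bound, their dimension is $k$. Existence follows because $X\in\mathcal L(K,s)$.

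(b) Let $S\in\mathcal L(K,r)$. Choose $r'\in\,]\sup_kr_k(V),r[$ and a finite $V'\subset V$ with $S\in\mathcal L(\operatorname{co}V',r')$. The open cones $C(v,r')$, $v\in V'$, have a common point, so they contain a common ball $\overline B(w,\delta)$. The sets $S^\rho$ of Lemma 2.4 then belong to $\mathcal T(\{w\},\delta)\subset\mathcal L(\{w\},\delta)$. Letting $\rho\to0^+$ in Lemma 2.3(b) gives $S\in\mathcal L(\{w\},\delta)$. $\square$

REMARK 5.2. *Every positive integer occurs as a least dimension.* Let $e_0,\dots,e_n$ be orthonormal vectors in a Hilbert space, and let $V=\{e_0+e_1,\dots,e_0+e_n\}$. For $r<\sqrt2$, the cone $C(v,r)$ is $\{w:\langle v,w\rangle>\sqrt{2-r^2}\,\|w\|\}$. The convex hull of $k$ distinct points of $V$ is at distance $\sqrt{1+1/k}$ from the origin, so their cones meet exactly when $2-r^2<1+1/k$. Consequently,
$$d_K(0)=\sqrt{1+1/n},\qquad r_k(V)=\sqrt{1-1/k}\quad(1\le k\le n).$$
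For $1\le k<n$, the least dimension is therefore $k$ when $1-1/k<r^2<1-1/(k+1)$. For $1-1/n<r^2<1+1/n$, all the sets are epi-Lipschitzian.

In infinite dimension, Theorem 5.1 applies locally to every compactly epi-Lipschitzian set.

COROLLARY 5.3. *Let $X$ be infinite dimensional, and let a closed set $S$ be compactly epi-Lipschitzian at $\bar x$. There are a convex compact set $K$ and $r\in\,]0,d_K(0)[$ such that $S$ coincides near $\bar x$ with a member of $\mathcal L(K,r)$. Moreover, they can be chosen so that $d_S$ is, near $\bar x$, the uniform limit of the distance functions of one-dimensional members of $\mathcal T(K,r/2)$.*

*Proof.* Let (2.1) hold with a convex compact set $K_0$ and a radius $r_0$. Since $K_0$ has empty interior, there is $b_0\in(r_0/2)B_X$ with $0\notin b_0+K_0$. Take $\ell\in X^*$ with $\ell\ge2$ on $b_0+K_0$. Let $K$ be the convex hull of $b_0+K_0$ and two linearly independent points of $\{\ell\ge2\}$. Then $r_2(K)>0$. Fix a positive
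$$r<\min\{r_0/2,\ r_2(K),\ 1/\|\ell\|\}.$$
We have $\ell\ge1$ on $K+r\overline B_X$, and hence $r<d_K(0)$.

Let $C$ be the closed convex cone generated by $K+r\overline B_X$. On $C$, the norm is bounded by a multiple of $\ell$. Fix $v\in K$ and put
$$\widetilde S=\big(S\cap(\bar x-\delta v+C)\big)\cup\{x:\ \ell(x-\bar x)\ge\delta\}.$$
This closed set coincides with $S$ near $\bar x$. For small $\delta>0$, its points outside the half-space lie in $B(\bar x,r_0)$, where (2.1) applies. Both the translated cone and the half-space are stable under addition of elements of $C$. So Lemma 2.3(a) gives $\widetilde S\in\mathcal L(K,r)$. It remains to apply Theorem 5.1(a) with $V=K$, $k=1$, and radius $r/2$. $\square$

**6. The case of two balls.** For two balls we can also describe what happens beyond $d_K(0)$. By a *piece of Lipschitz hypersurface* we mean a set
$$\{x_0+y+h(y)e:\ y\in Y,\ \|y\|<\eta\},$$
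where $X=Y\oplus\mathbb Re$ with $Y$ a closed hyperplane, $\eta>0$, and $h$ is Lipschitzian. Such a piece is homeomorphic to an open ball of $Y$.

PROPOSITION 6.1. *Let $K$ be a compact subset of a line through the origin, and let a closed set $S$ be $K$ directionally Lipschitzian at $\bar x$. Then, for every open ball $U$ centered at $\bar x$, the set $S\cap U$ contains a piece of Lipschitz hypersurface.*

*Proof.* Write $K\subset\mathbb Re$ with $\|e\|=1$, and $X=Y\oplus\mathbb Re$. Use (2.1) with $t=2\|y\|/r$. After shrinking $U$, we find $L,\eta_0>0$ such that
$$(6.1)\qquad\forall x\in S\cap U,\ \ \forall y\in Y\cap\eta_0B_X,\quad\exists\lambda:\ \ |\lambda|\le L\|y\|,\ \ x+y+\lambda e\in S.$$

We may assume that $\bar x\notin\operatorname{int}S$. Take $x_0\notin S$ close to $\bar x$. By (6.1) at $\bar x$, the line $x_0+\mathbb Re$ meets $S$ close to $\bar x$. So we may suppose that $x_0\in U$ and $x_1=x_0+\lambda_1e\in S\cap U$, with $\lambda_1>0$ after changing the sign of $e$ if necessary. Put $\delta=d_S(x_0)\le\lambda_1$, and choose $\eta>0$ with
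$$2\eta<\eta_0,\qquad(1+2L)\eta<\delta,\qquad[x_0,x_1]+(1+L)\eta\overline B_X\subset U.$$

For $y\in Y\cap\eta B_X$, define
$$h(y)=\min\{\lambda\ge0:\ x_0+y+\lambda e\in S\}.$$
By (6.1) at $x_1$, this is well defined and $h(y)\le\lambda_1+L\eta$. Also $h(y)\ge\delta-\eta>2L\eta$. Given another point $y'\in Y\cap\eta B_X$, apply (6.1) at $x_0+y+h(y)e$ with increment $y'-y$. The resulting point of $S$ is $x_0+y'+\lambda'e$ with $0<\lambda'\le h(y)+L\|y'-y\|$. Hence $h$ is Lipschitzian. $\square$

THEOREM 6.2. *Let $v_1,v_2\in X$, and put*
$$r^*=\min\{\|\alpha_1v_1+\alpha_2v_2\|:\ |\alpha_1|+|\alpha_2|=1\}.$$

(a) *If $0<r<r^*$, there is a closed set of dimension one whose tangent cone contains, at each of its points, $\overline B(v_1,r)$ or $\overline B(v_2,r)$.*

(b) *If $r>r^*$, every member of $\mathcal L([v_1,v_2],r)$ contains a piece of Lipschitz hypersurface in every neighborhood of each of its points.*

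*Proof.* Let $V=\{v_1,v_2\}$ and $K=[v_1,v_2]$. The cones $C(v_1,r)$ and $C(v_2,r)$ meet exactly when $[v_1,-v_2]$ meets $rB_X$. Thus $r_2(V)=d_{[v_1,-v_2]}(0)$ and $r^*=\min\{d_K(0),r_2(V)\}$. Assertion (a) is the case $k=1$ of Theorem 5.1(a).

For (b), let $u=\alpha_1v_1+\alpha_2v_2$ attain the minimum, and put $w_i=v_i-(\operatorname{sgn}\alpha_i)u$ and $\delta=r-r^*$. Then $\alpha_1w_1+\alpha_2w_2=0$, so $[w_1,w_2]$ lies in a line through the origin. Also $\overline B(w_i,\delta)\subset\overline B(v_i,r)$. If $S\in\mathcal L(K,r)$, the sets $S^\rho$ of Lemma 2.4 therefore belong to $\mathcal T(\{w_1,w_2\},\delta)$. Lemma 2.3 gives $S\in\mathcal L([w_1,w_2],\delta)$, and Proposition 6.1 applies. $\square$

For $V=\{v,-v\}$ with $v\ne0$, one has $r^*=0$ and $r_2(V)=\|v\|$. So, when $\dim X\ge3$, the hypothesis $r<d_K(0)$ cannot be removed from Theorem 5.1(a).

COROLLARY 6.3. *Let $\dim X\ge3$, and let $K$ be a nonempty convex compact set. The following are equivalent:*

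(a) *Some closed set of dimension one is $K$ directionally Lipschitzian at each of its points.*

(b) *The set $K$ is not contained in a line through the origin.*

*Proof.* Proposition 6.1 shows that (a) implies (b). If (b) holds, apply Theorem 6.2(a) to two linearly independent points of $K$, for which $r^*>0$, and use Lemma 2.3(a). $\square$

The last corollary shows that $\overline{\operatorname{co}}\,K$ cannot be replaced by $K$ in the conclusion of [6, Proposition 4.4].

COROLLARY 6.4. *Let $V$ consist of two linearly independent vectors. There are $r>0$ and a nonempty closed set $S$ with $rB_X\subset T_B(S;x)-V$ for all $x\in S$, such that $S$ is not $V'$ directionally Lipschitzian at any point for any countable compact set $V'$.*

*Proof.* Take the set given by Theorem 6.2(a). It has dimension one, hence empty interior. If (2.1) held with a countable set $V'$, a ball would be covered by countably many translates of $S$, contrary to Baire's theorem. $\square$

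**7. Conclusions.** For radii below the distance from the origin to $K$, and away from the critical values, the least dimension of a uniformly $K$ directionally Lipschitzian set is determined by the intersection pattern of the cones generated by the balls $B(v,r)$. It is attained by sets whose tangent cones all have nonempty interior, and it remains finite in infinite dimensional spaces as long as finitely many of the cones fail to meet.

Two cases are not settled here. One is the behavior at the critical radii $r_k(V)$ and at their supremum. The other is the range $r\ge d_K(0)$, which we have treated only for two balls and $r\ne r^*$. Section 6 shows that the intersection pattern alone no longer gives the answer in that range.
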